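# Singularities of Perceptron Neuromanifolds and the Asymptotic Maximum Rank of Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The functions computed by a perceptron with one hidden layer form a cone whose apex is the zero function. For the activation $z^q$, this singularity disappears when the number of hidden units reaches the maximum Waring rank, which general bounds determine only up to a factor of two. We show that, as the input dimension $d$ grows, the maximum rank is asymptotic to the value obtained by counting parameters. This holds uniformly in $q\ge3$, over both the real and the complex numbers. The same is true of $n\times\cdots\times n$ tensors of order $q\ge3$ as $n+q\to\infty$. In particular, the maximum rank of $n\times n\times n$ tensors is $(1/3+o(1))n^2$. For tanh perceptrons with $H$ hidden units, where $H$ and $d$ are both large, the method gives a linear space of dimension $(1-o(1))Hd$ inside the tangent cone at the apex. This bounds the overfitting at the singularity from below for every sample size.

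## 1 Introduction

A perceptron with $H$ hidden units and $d$ inputs represents a set of functions, called its neuromanifold. This set is a cone. At its apex, the zero function, the hidden weights cannot be identified and the Fisher information degenerates.

Amari, Park and Ozeki [1] studied learning at this apex for a cone model and for one hidden unit. They found that the errors of the maximum likelihood estimator (mle) depend on the shape of the cone, so that a thin cone overfits far less than its dimension suggests. Fukumizu [2] treated the likelihood ratio of general conic models, and Watanabe [3] treated the Bayes estimator. These works lead to a geometric question: how much of the function space does the cone occupy when there are many hidden units?

The question is sharpest for the activation $z^q$. The neuromanifold then lies in the space of homogeneous polynomials (forms) of degree $q$, of dimension $N=\binom{d+q-1}{q}$. The least $H$ for which it is the whole space is the *maximum Waring rank*. Counting parameters gives $H\ge N/d$. Alexander and Hirschowitz [4] proved that $\lceil N/d\rceil$ units represent a *generic* complex form of degree $q\ge3$, with four exceptions. Lickteig [5] showed that a generic complex $n\times n\times n$ tensor has rank about $n^2/3$.

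Much less is known about representing *every* form or tensor. Blekherman and Teitler [6] bounded the real and complex maximum ranks by twice the generic rank, and [7] improved the complex bound by an additive constant. For complex $n\times n\times n$ tensors, Atkinson and Stephens [8] obtained $n^2/2+O(n)$. These are the best general bounds known to us. The gap can be real: for complex ternary forms of large degree, the ratio of maximum to generic rank tends to $3/2$ [9]. The factor of two also appears in the theory of polynomial networks [10] and in interpolation by smooth perceptrons [11, 12].

The present paper removes this factor in high dimension for all $q\ge3$ (Theorems 1 and 2). The factor arises from writing zero as a network minus a copy of itself, which makes half of the derivatives redundant. We use instead large sets of hidden units whose outputs cancel exactly, but whose derivatives are almost independent. We then transfer the construction to wide sigmoidal perceptrons with many inputs (Theorem 3), and to their Gaussian random field and training error when the true function is zero (Theorem 4).

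## 2 Neuromanifold and maximum rank

We consider the multilayer perceptron (MLP)

$$f(x;\theta)=\sum_{i=1}^H v_i\,\varphi(w_i\cdot x),\qquad x\in\mathbb R^d, \tag{1}$$

and write $M_H$ for the set of these functions. Two algebraic models are treated first.

In the *power model*, a unit is $e(w)=(w\cdot x)^q$. It belongs to the space $V=V_q$ of forms of degree $q$, and we put $\Gamma=GL(d,\mathbb R)$.

In the *product model*, the inputs are divided into $q$ groups of sizes $n_1,\dots,n_q$, and a unit multiplies one linear function of each group. Thus $e(w)=w^{(1)}\otimes\cdots\otimes w^{(q)}$ belongs to $V=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_q}$. We put $\Gamma=\prod_j GL(n_j,\mathbb R)$ and $\sigma=\sum_j n_j$.

In both models, $e$ is a homogeneous polynomial map of degree $q$. The group $\Gamma$ acts on the weights and on $V$, with $e(gw)=g\,e(w)$. We use the classical fact that the action on $V$ is irreducible, that is, its only invariant subspaces are $0$ and $V$.

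Let $N=\dim V$. The *maximum rank* $R$ is the least $H$ such that every element of $V$ is a linear combination of $H$ units. The complex maximum rank is defined in the same way after complexification. Every bound that we prove for $R$ holds over both fields.

The units are covered by finitely many polynomial images of a space of dimension $d$ in the power model, and of dimension $\sigma-q+1$ in the product model. Output weights can be absorbed into the units up to sign. A polynomial image of a space of dimension less than $N$ has measure zero in $V$. Hence, respectively,

$$R\ge \frac Nd,\qquad R\ge\frac{N}{\sigma-q+1}. \tag{2}$$

## 3 Cancelling sets of hidden units

A *cancelling set* of size $K$ consists of real weights $a_1,\dots,a_K$, with $e(a_i)\neq0$, and nonzero real numbers $c_1,\dots,c_K$ such that

$$\sum_{i=1}^K c_i\,e(a_i)=0. \tag{3}$$

It is a network lying over the apex of the cone. Let $U\subset V$ be the sum of the images of the differentials $de(a_i)$, and put $s=\dim U>0$. In the power model, $U$ is spanned by the forms $(u\cdot x)(a_i\cdot x)^{q-1}$ with $u\in\mathbb R^d$.

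Replacing every $a_i$ by $ga_i$ preserves (3) and moves $U$ to $gU$. We need to know how many such copies span $V$. Define

$$D_k=\max_{g_1,\dots,g_k\in\Gamma}\dim\,(g_1U+\cdots+g_kU),\qquad D_0=0 .$$

The next lemma is the stationarity argument of Ådlandsvik [13] and of Taveira Blomenhofer and Casarotti [14], who used it for tangent spaces of secant varieties. We prove it in the form required here.

**Lemma 1.** *There is an integer $k^*\le N/s+s$ such that $D_{k^*}=N$. Moreover, $D_k\ge kN/k^*$ for $0\le k\le k^*$.*

*Proof.* Call a property of $(g_1,\dots,g_k)$ generic if it holds outside the zero set of a nonzero polynomial in the matrix entries. A finite conjunction of generic properties is generic.

The value $D_k$ is attained generically, because it is the maximal rank of a matrix with polynomial entries. Multiplication by $g_{k+1}^{-1}$ shows that $D_{k+1}$ is also the generic dimension of $U+g_1U+\cdots+g_kU$. Therefore

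$$I(g_1,\dots,g_k)=U\cap(g_1U+\cdots+g_kU)$$

has generic dimension

$$b_k=s-(D_{k+1}-D_k). \tag{4}$$

Adding an argument can only enlarge $I$. Thus $0=b_0\le b_1\le\cdots\le s$, and $D_k$ is concave in $k$.

We claim that $b_k=b_{k+1}>0$ implies $D_k=N$. Take generic $g_1,\dots,g_{2k}$. For $1\le i\le k$, both $I(g_i,\dots,g_{i+k-1})$ and $I(g_{i+1},\dots,g_{i+k})$ lie in $I(g_i,\dots,g_{i+k})$. All three spaces have the same dimension, so they coincide. Chaining these equalities gives

$$I(g_1,\dots,g_k)=I(g_{k+1},\dots,g_{2k})\ne0. \tag{5}$$

Fix $g_1,\dots,g_k$ so that (5) holds for generic $g_{k+1},\dots,g_{2k}$. Then (5) shows that

$$W=\{F\in V:\ F\in h_1U+\cdots+h_kU\ \text{ for generic }(h_1,\dots,h_k)\}$$

contains a nonzero vector. The set $W$ is a linear subspace. It is $\Gamma$-invariant, since multiplying all $h_i$ on the left by one group element preserves genericity. Irreducibility gives $W=V$. Applying this to a basis of $V$ proves the claim.

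Let $k_0$ be the first index with $b_{k_0}>0$. By (4), such an index exists and $k_0s=D_{k_0}\le N$. The $s+1$ nondecreasing integers $b_{k_0},\dots,b_{k_0+s}$ lie between $1$ and $s$, so two consecutive ones are equal. The claim gives $D_{k^*}=N$ for some $k^*<k_0+s$. The last assertion follows from concavity. ∎

Now form a network from $k$ copies of the cancelling set, keeping the output weights fixed:

$$\Phi_k(w)=\sum_{j=1}^k\sum_{i=1}^K c_i\,e(w_{ij}).$$

Choose $g_1,\dots,g_k$ attaining $D_k$, and put $w^0_{ij}=g_ja_i$. Since every $c_i$ is nonzero,

$$\Phi_k(w^0)=0,\qquad \operatorname{Im}d\Phi_k(w^0)=g_1U+\cdots+g_kU. \tag{6}$$

For $k=k^*$ the differential is onto. By the inverse function theorem, the image of $\Phi_{k^*}$ contains a neighborhood of zero. Since $\Phi_{k^*}(\lambda w)=\lambda^q\Phi_{k^*}(w)$, the image is all of $V$. The complexified differential is also onto, so the same holds over $\mathbb C$. This use of openness and scaling appears in [11, 12] for duplicated units. We have obtained the following bound.

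**Lemma 2.** *Every cancelling set satisfies*

$$R\le Kk^*\le B,\qquad\text{where}\quad B=K\Big(\frac Ns+s\Big). \tag{7}$$

In the power model, a duplicated unit has $K=2$ and $s=d$, which gives the familiar leading term $2N/d$. To reach $N/d$, we need $s$ close to $Kd$.

## 4 Three simple cancelling sets

**Points on a line.** In the power model with $d\ge2$, the finite difference of order $q+1$ gives

$$\sum_{i=0}^{q+1}(-1)^i\binom{q+1}{i}(x_1+ix_2)^q=0 .$$

The powers $(x_1+ix_2)^{q-1}$ span the $q$-dimensional space of binary forms of degree $q-1$. Multiplying them by all linear forms gives $s=(q+1)+(d-2)q=(d-1)q+1$. With $K=q+2$, we find

$$B\le\Big(1+\frac2q\Big)\frac N{d-1}+(q+2)qd. \tag{8}$$

**Graphs of polynomials.** For small $q$ we need a different set. It uses the limited independence of polynomial values over a finite field [15] and the small intersections of their graphs [16].

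Let $p>q$ be a prime. Let $\mathcal P_0$ be the set of polynomials in $\mathbb F_p[z]$ of degree less than $q$, and let $\mathcal P_1=z^q+\mathcal P_0$. For $P\in\mathcal P_0\cup\mathcal P_1$, let $a_P\in\mathbb R^{p^2}$ be the indicator vector of the graph of $P$ in $\mathbb F_p^2$. Then

$$\sum_{P\in\mathcal P_0}a_P^{\otimes q}-\sum_{P\in\mathcal P_1}a_P^{\otimes q}=0. \tag{9}$$

Indeed, an entry of either sum counts the graphs passing through $q$ prescribed points. If two of these points have the same abscissa and different ordinates, both counts are zero. Otherwise the points have $j\le q$ distinct abscissas, and Lagrange interpolation shows that both counts are $p^{q-j}$. Thus (9) is a cancelling set of size $K=2p^q$ in either model.

Although the $q$th powers cancel, the $(q-1)$th powers are almost independent. Let $h$ be the dimension of the span of the tensors $a_P^{\otimes(q-1)}$. It is the rank of the Gram matrix

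$$G_{PP'}=(a_P\cdot a_{P'}/p)^{q-1}.$$

The diagonal entries are $1$. Two different graphs share at most $q$ points, so the other entries lie between $0$ and $(q/p)^{q-1}$. The Cauchy–Schwarz inequality for the eigenvalues (see [17]) gives

$$h\ge\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}\ge\frac K{1+\eta},\qquad \eta=2q^{2q-2}p^{2-q}. \tag{10}$$

When $q\ge3$, we have $\eta\to0$ as $p\to\infty$.

In the power model with $d>p^2$, place $a_P$ in the first $p^2$ coordinates. For each $l>p^2$, the space $U$ contains the $h$-dimensional span of the forms $x_l(a_P\cdot x)^{q-1}$. Different values of $l$ involve disjoint sets of monomials. Hence $(d-p^2)h\le s\le Kd$, and

$$B\le\frac{(1+\eta)N}{d-p^2}+4p^{2q}d. \tag{11}$$

In the product model with all $n_j>p^2$, place $a_P$ in the first $p^2$ coordinates of every factor. Replace the $j$th factor of $a_P^{\otimes q}$ by the $l$th basis vector, where $l>p^2$, and let $P$ vary. This gives an $h$-dimensional subspace of $U$, and different pairs $(j,l)$ have disjoint supports. Hence $(\sigma-qp^2)h\le s\le K\sigma$, and

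$$B\le\frac{(1+\eta)N}{\sigma-qp^2}+4p^{2q}\sigma. \tag{12}$$

**A cube.** Consider the product model with all $n_j=n\ge2$. Let $u_1,\dots,u_n$ be the standard basis, and let $1\le m<q$. The unit $(u_1+u_2)^{\otimes m}\otimes u_1^{\otimes(q-m)}$ expands into $2^m$ basis tensors. This is a cancelling set of size $K=2^m+1$.

In any of these basis tensors, replace one of the last $q-m$ factors by some $u_l$ with $l\ge2$. The results are distinct basis tensors in $U$. Hence $2^m(q-m)(n-1)\le s\le Kqn$, and

$$B\le\frac{(1+2^{-m})\,n^q}{(q-m)(n-1)}+(2^m+1)^2qn. \tag{13}$$

## 5 Asymptotic maximum rank: forms and tensors

We begin with the power model, with $q\ge3$ and $d\ge4$. Let $a\ge b\ge3$ be the numbers $q$ and $d-1$ in decreasing order. Then

$$N=\prod_{j=1}^b\frac{a+j}{j}\ge\frac{a^3}{6}\,2^{b-3}\ge\frac{q^3(d-1)^3}{192}, \tag{14}$$

where we used $2^{b-3}\ge b^3/32$. Consequently, (8) gives

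$$\frac{B}{N/d}\le\Big(1+\frac2q\Big)\frac d{d-1}+O\Big(\frac1{qd}\Big), \tag{15}$$

with an absolute implied constant. Since $N\ge d^q/q!$, the bound (11) gives

$$\frac{B}{N/d}\le\frac{1+\eta}{1-p^2/d}+4\,q!\,p^{2q}d^{2-q}. \tag{16}$$

Fix $\varepsilon>0$, and choose an integer $q_0\ge\max(3,4/\varepsilon)$. For $q>q_0$, use (15). For $3\le q\le q_0$, use (16) with one prime $p>q_0$ that makes $\eta\le\varepsilon/2$ for all these degrees. It follows that there are $d_0$ and $K_0$, depending only on $\varepsilon$, such that for every $d\ge d_0$ and every $q\ge3$ some cancelling set satisfies

$$K\le K_0+q,\qquad Kk^*\le(1+\varepsilon)\frac Nd. \tag{17}$$

For fixed $q$ and large $d$, we may instead take a prime between $d^{1/7}$ and $2d^{1/7}$. The right side of (16) is then $1+O_q(d^{-1/7})$. For fixed $d$, we let $q\to\infty$ in (15). Together with (2) and Lemma 2, this proves the main theorem.

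**Theorem 1.** *Let $R$ be the real or complex maximum Waring rank of forms of degree $q\ge3$ in $d$ variables, and let $N=\binom{d+q-1}{q}$.*

*(a) For every $\varepsilon>0$ there is $d_0$ such that*

$$\frac Nd\le R\le(1+\varepsilon)\frac Nd\qquad\text{for all }d\ge d_0\text{ and all }q\ge3 .$$

*For fixed $q$, we have $R=\big(1+O_q(d^{-1/7})\big)N/d$.*

*(b) For every fixed $d\ge4$,*

$$\limsup_{q\to\infty}\frac{R}{N/d}\le\frac d{d-1}.$$

The restrictions in (a) are necessary. For $q=2$, the maximum rank is $d$, whereas $N/d=(d+1)/2$. For complex binary and ternary forms, the ratio in (b) tends to $2$ and $3/2$, respectively [6, 9]. Part (b) continues this sequence as an upper bound.

We turn to the product model. Fix $q\ge3$, and suppose that $\min_j n_j\to\infty$ and $N/\sigma^2\to\infty$. For each fixed $p$, (12) gives $\limsup R\sigma/N\le1+\eta$. We then let $p\to\infty$. This covers the formats $n\times\cdots\times n$ of any fixed order $q\ge3$.

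For large order, take $m=\lceil\log_2q\rceil$ in (13), so that $2^m+1\le3q$. For all $n\ge2$,

$$\frac{B}{n^q/(q(n-1)+1)}\le\Big(1+\frac1q\Big)\frac{q+1}{q-m}+9q^4\,2^{2-q}.$$

The right side does not depend on $n$, and it tends to $1$ as $q\to\infty$. Combining the two estimates with (2), we obtain the corresponding result for tensors.

**Theorem 2.** *Let $R$ be the real or complex maximum rank of tensors of order $q\ge3$.*

*(a) For the format $n\times\cdots\times n$ with $n\ge2$,*

$$R=(1+o(1))\,\frac{n^q}{q(n-1)+1}\qquad\text{as }n+q\to\infty .$$

*(b) For fixed $q$ and the format $n_1\times\cdots\times n_q$,*

$$R=(1+o(1))\,\frac{n_1\cdots n_q}{n_1+\cdots+n_q},$$

*provided that $\min_jn_j\to\infty$ and $n_1\cdots n_q/(n_1+\cdots+n_q)^2\to\infty$.*

In particular, the maximum rank is asymptotic to $n^2/3$ for $n\times n\times n$ tensors, and to $2^q/q$ for $2\times\cdots\times2$ tensors. The argument for (2) applies to any rank that occurs on an open set. Therefore, in the limits of Theorems 1(a) and 2, the generic rank, all real typical ranks and the maximum rank are asymptotically equal.

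Theorem 1 also locates the width at which the singularity disappears. The cone $M_H$ spans $V_q$. If it is a $C^1$ submanifold near its apex, its tangent space there contains all its rays and so equals $V_q$. Then $M_H$ contains a neighborhood of zero, and hence $M_H=V_q$.

**Corollary 1.** *Let $\varphi(z)=z^q$ with $q\ge3$, and let $d\ge d_0(\varepsilon)$. The neuromanifold $M_H$ is singular at zero when $1\le H<N/d$. It is the whole linear space $V_q$ when $H\ge(1+\varepsilon)N/d$.*

## 6 Linear spaces at the singularity of MLP

We now show that the cone comes arbitrarily close to a large linear model even when it does not fill the ambient space.

Let $L$ be a finite-dimensional space of polynomials. We say that $H$ units *approximate* $L$ if the following holds. For all compact sets $C\subset L$ and $X\subset\mathbb R^d$, and every $\delta>0$, there is a continuous map $F\mapsto\theta(F)$ on $C$ with

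$$|w_i|\le\delta\quad(1\le i\le H),\qquad \sup_{x\in X}|f(x;\theta(F))-F(x)|\le\delta .$$

The output weights may be large. Multiplying them by a small constant does not change the direction of the function. Thus $L$ lies in the tangent cone of the neuromanifold at $\theta=0$.

**Power units.** Let $L=\operatorname{Im}d\Phi_k(w^0)$, and let $\iota$ be a linear right inverse of this differential on $L$. By (6),

$$\tau^{-1}\Phi_k(w^0+\tau\iota F)=F+O(\tau)$$

uniformly for $F\in C$. The hidden weights can be made small by homogeneity. Hence $kK$ power units approximate $L$. For $k\le k^*$, Lemma 1 and (17) give

$$\dim L\ge\frac{kN}{k^*}\ge\frac{kKd}{1+\varepsilon}. \tag{18}$$

Given $H$ units, we take $k=\min(k^*,\lfloor H/K\rfloor)$. Then either $L=V_q$ or $\dim L\ge(H-K)d/(1+\varepsilon)$.

Low degrees are handled directly. One unit suffices for $V_0$, and one for $V_1$. For $V_2$, we use $2d$ units and write

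$$x^\top Ax=|(A+\lambda I)^{1/2}x|^2-\lambda|x|^2,$$

with one large $\lambda$ for the whole compact set.

**Other activations.** Let $\varphi$ be smooth. Put $\alpha_j=\varphi^{(j)}(0)/j!$ and $J=\{j:\alpha_j\ne0\}$. As in the classical density proof [18], for $j\in J$ we have

$$\frac{v}{\alpha_j\tau^j}\,\varphi(\tau w\cdot x)=v(w\cdot x)^j+\sum_{i<j}\frac{\alpha_i}{\alpha_j}\tau^{i-j}v(w\cdot x)^i+O(\tau), \tag{19}$$

uniformly for bounded $v$, $w$ and $x$.

Fix $q\in J$ and a subspace $L_q\subset V_q$. Put $L_j=V_j$ for $j\in J$ with $j<q$. Suppose that $H_j$ power units of degree $j$ approximate $L_j$. We claim that $\sum_jH_j$ units with activation $\varphi$ approximate $\bigoplus_jL_j$.

We use induction on the number of degrees. First approximate the top component of $F\in C$ within $\delta/3$ by power units. Their parameters range over a compact set. Replace them by the left side of (19), with a single $\tau$ so small that the hidden weights are at most $\delta$ and the total remainder is at most $\delta/3$.

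Subtract the lower-order terms of (19) from the lower components of $F$. The result belongs to the sum of the $V_j$ with $j\in J$ and $j<q$. It depends continuously on $F$, so it ranges over a compact set. By induction, the other units approximate it within $\delta/3$. This proves the claim.

**Allocation of units.** Assume that $J$ contains all odd positive integers. Reserve two units for the degrees below three if $\alpha_2=0$, and $2d+2$ units otherwise. Let $H'$ be the number left.

Go through the degrees $j\ge3$ of $J$ in increasing order. Give each degree the $Kk^*$ units of (17), until a degree $q$ is reached for which too few remain. Give this last degree as many complete cancelling sets as possible. Fewer than $K_0+q$ units are then left over. By (18), the resulting space has dimension at least

$$\frac{(H'-K_0-q)\,d}{1+\varepsilon}.$$

It remains to bound $q$. If $q\ge5$, an odd degree $j\ge q-2$ was completed. It used at least $\dim V_j/d$ units, and this is at least $j^3/30$ by (14). Hence $q=O(H^{1/3})$. After renaming $\varepsilon$, we arrive at the following theorem.

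**Theorem 3.** *Let $\varepsilon>0$.*

*(a) Let $\varphi(z)=z^q$ with $q\ge3$. If $d,H\ge n_0(\varepsilon,q)$, then $H$ units approximate a space of forms of dimension at least $\min\{N,(1-\varepsilon)Hd\}$.*

*(b) Let $\varphi$ be $C^\infty$, with $\varphi^{(j)}(0)\ne0$ for every odd $j$. Suppose that $d,H\ge n_0(\varepsilon)$. If $\varphi''(0)\neq0$, suppose also that $H\ge n_0(\varepsilon)d$. Then $H$ units approximate a space of polynomials of dimension at least $(1-\varepsilon)Hd$.*

Part (b) applies to tanh, arctan and the error function, with no relation required between $H$ and $d$. Every smooth nonpolynomial function has a point at which none of its derivatives vanishes (see [18]). With a suitable common bias, (b) therefore covers all such activations when $d$ and $H/d$ are large.

## 7 Gaussian random field and training error of mle

Let the inputs $x_1,\dots,x_T$ be independent, with a common density of bounded support. Let the true function be zero, so that the outputs $y_t$ are independent standard Gaussian variables, independent of the inputs. The likelihood ratio statistic and the training error of the mle are

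$$\Lambda=\sup_\theta\Big\{\sum_ty_t^2-\sum_t\big(y_t-f(x_t;\theta)\big)^2\Big\},\qquad E_{\rm train}=-\frac{E[\Lambda]}{2T},$$

where the output weights are unrestricted. Let $L$ be a space given by Theorem 3, and put $\ell=\dim L$.

A nonzero polynomial vanishes only on a null set. Adding the inputs one at a time therefore shows that the evaluation map $L\to\mathbb R^T$ has rank $\min(T,\ell)$ almost surely. Let $\Pi$ be the orthogonal projection onto its image. Every vector in this image is a limit of network outputs, so $\Lambda\ge|\Pi y|^2$.

When $T\le\ell$, the fit is exact. Choose a linear right inverse of the evaluation map and apply Theorem 3. We obtain a continuous map $\Psi$ from the ball $|z|\le2$ of $\mathbb R^T$ to the set of network outputs, with $|\Psi(z)-z|\le1$. For $|y|\le1$, the map $z\mapsto y+z-\Psi(z)$ sends this ball into itself. Brouwer's theorem gives a point with $\Psi(z)=y$. Scaling the output weights gives every $y$.

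Finally, let $Y$ be the isonormal Gaussian process on the $L^2$ space of the input distribution, so that $E[Y(F)Y(F')]=E_x[FF']$. Its restriction to the networks is the many-unit version of the Gaussian random field of [1]. Put

$$S=\sup_\theta\frac{Y(f(\cdot\,;\theta))^2}{E_x[f(x;\theta)^2]}.$$

Here we use a separable version, and $\theta$ ranges over the parameters of nonzero networks in any fixed neighborhood of $\theta=0$.

Each unit vector of $L$ is an $L^2$ limit of such networks after normalization. Along a subsequence, the values of $Y$ converge almost surely. Apply this to a countable dense set of unit vectors of $L$. We get $S\ge\sum_{i=1}^\ell Y(F_i)^2$ for an orthonormal basis $F_1,\dots,F_\ell$ of $L$. These arguments establish our last theorem.

**Theorem 4.** *Assume the conditions of Theorem 3 and the above sampling model, with true function zero.*

*(a) For every $T$, the statistic $\Lambda$ is almost surely at least a chi-squared variable with $\min(T,\ell)$ degrees of freedom. Hence*

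$$E_{\rm train}\le-\frac{\min(T,\ell)}{2T}.$$

*If $T\le\ell$, then for almost all inputs every output vector is fitted exactly.*

*(b) The supremum $S$ is almost surely at least a chi-squared variable with $\ell$ degrees of freedom, however small the neighborhood of $\theta=0$ is.*

For tanh, $\ell\ge(1-\varepsilon)Hd$, while the network has $H(d+1)$ parameters. The thin cones of [1], which overfit much less than a regular model of equal dimension, therefore do not occur at the apex of a large tanh perceptron.

## 8 Conclusions and discussions

We have studied the apex of the neuromanifold through networks whose hidden units cancel. In high dimension, some of these networks lose almost none of their derivatives. This determines the leading term of the maximum rank of forms and tensors in the ranges of Theorems 1(a) and 2. It also shows that the singularity of a large sigmoidal perceptron contains, in its tangent cone, a regular linear model of almost full dimension.

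The rank bounds are constructive. After a generic choice of the matrices $g_j$, Newton's method with a right inverse of the differential decomposes a sufficiently small multiple of any target, always from the same starting point $w^0$. The terms may be much larger than their sum.

The results are asymptotic, and our error terms give no improvement for small formats. We have not determined the second-order term of the maximum rank, nor whether the constant $d/(d-1)$ in Theorem 1(b) is sharp. On the statistical side, Theorem 4 bounds the overfitting from one side only.

## References

[1] S. Amari, H. Park and T. Ozeki. Geometrical singularities in the neuromanifold of multilayer perceptrons. *Advances in Neural Information Processing Systems* 14, 2002.

[2] K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics* 31, 2003.

[3] S. Watanabe. Algebraic analysis for nonidentifiable learning machines. *Neural Computation* 13, 2001.

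[4] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *Journal of Algebraic Geometry* 4, 1995.

[5] T. Lickteig. Typical tensorial rank. *Linear Algebra and its Applications* 69, 1985.

[6] G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Mathematische Annalen* 362, 2015.

[7] J. Buczyński, K. Han, M. Mella and Z. Teitler. On the locus of points of high rank. *European Journal of Mathematics* 4, 2018.

[8] M. D. Atkinson and N. M. Stephens. On the maximal multiplicative complexity of a family of bilinear forms. *Linear Algebra and its Applications* 27, 1979.

[9] A. De Paris. The asymptotic leading term for maximum rank of ternary forms of a given degree. *Linear Algebra and its Applications* 500, 2016.

[10] J. Kileel, M. Trager and J. Bruna. On the expressive power of deep polynomial neural networks. *Advances in Neural Information Processing Systems* 32, 2019.

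[11] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.

[12] J. Zhang, Y. Zhang, M. Hong, R. Sun and Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. *Advances in Neural Information Processing Systems* 34, 2021.

[13] B. Ådlandsvik. Varieties with an extremal number of degenerate higher secant varieties. *Journal für die reine und angewandte Mathematik* 392, 1988.

[14] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

[15] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2, 1974.

[16] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences* 49, 1994.

[17] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18, 2009.

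[18] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
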